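# An ADMM-type Method for Partially Strongly Monotone Generalized Nash Equilibrium Problems without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgens and Kanzow proved convergence of a regularized Gauss–Seidel ADMM for generalized Nash equilibrium problems in Hilbert spaces. They assume partial strong monotonicity, a partial Lipschitz condition, sufficiently large regularization parameters, and the existence of a Lagrange multiplier. We keep their algorithm and the first three assumptions, and treat feasible games that need not have a multiplier. We require that the derivatives of the smooth costs be bounded on bounded sets, and that one of three conditions hold:

- the strategy set of the last player is bounded;
- the last player is finite-dimensional and the set of variational equilibria is nonempty and bounded;
- the game becomes strongly monotone when the joint constraint is penalized.

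Then the primal iterates are bounded, their weak accumulation points are variational equilibria, and the strategies of all players but the last converge strongly. Examples show that existence of an equilibrium alone is not enough, and that the last strategy need not converge. Under the third condition and local Lipschitz continuity, we also obtain a rate for the last iterate, together with a converse for power rates.

## 1 Introduction

This paper deals with the generalized Nash equilibrium problem (GNEP) in which each of $N\ge2$ players solves

$$
\min_{x_\nu\in\mathcal X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b. \tag{1}
$$

The sets $\mathcal X_\nu$ are nonempty, closed, convex subsets of real Hilbert spaces $\mathcal H_\nu$. The vector $b$ lies in a real Hilbert space $\mathcal K$, and $A_\nu\in\mathcal L(\mathcal H_\nu,\mathcal K)$. Each $\varphi_\nu:\mathcal H_\nu\to\mathbb R$ is convex and lower semicontinuous. Each $\theta_\nu$ is continuously Fréchet differentiable on the product space and convex in $x_\nu$. As usual, $x_{-\nu}$ collects the strategies of the rivals of player $\nu$. We write

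$$
\mathcal H:=\prod_\nu\mathcal H_\nu,\quad \mathcal X:=\prod_\nu\mathcal X_\nu,\quad Ax:=\sum_\nu A_\nu x_\nu,\quad \varphi(x):=\sum_\nu\varphi_\nu(x_\nu),
$$

and always assume that $\mathcal F:=\{x\in\mathcal X\mid Ax=b\}$ is nonempty.

Börgens and Kanzow [2] solve (1) by an alternating direction method of multipliers (ADMM) in which the players respond one after another. Their main result [2, Thm. 4.6] gives weak convergence to a variational KKT point, provided that one exists. This proviso is a serious restriction. The sufficient condition in [2, Thm. 3.3] asks for a closed range of $A$ and a feasible interior point of $\mathcal X$, whereas a box in $L^2$ has no interior. Moreover, multipliers of pointwise state constraints are in general only measures. Even in finite dimensions, a game with compact strategy sets may have no multiplier.

Sun, Wang and Zhao [10] recently gave a different splitting method that needs only a monotone Lipschitz pseudo-gradient. They, too, impose a closed range and an interiority condition. Multiplier-penalty methods such as [7] allow the penalty parameter to grow and solve a coupled game in every step.

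More is known in convex optimization. Ryu, Liu and Yin [8] study Douglas–Rachford splitting and ADMM without dual solutions in finite dimensions, and obtain asymptotic feasibility and optimality statements under strong duality. Convergence of ADMM without multipliers was proved by Jiao, Jin, Lu and Wang [6] for inverse problems with a strongly convex penalty, and by Glowinski, Song and Yuan [4] for parabolic control problems. These results do not cover (1). A game has no common objective and no dual function, and the assumptions of [2] are not known to make the iteration nonexpansive or its residuals monotone.

Our aim is to prove that the unchanged algorithm of [2] finds equilibria without a constraint qualification. Theorem 4.7 contains [2, Thm. 4.6] and extends its primal conclusions to the three situations listed in the abstract, with weak accumulation points in place of a weak limit for the last player. In finite dimensions, the KKT assumption can simply be replaced by a nonempty and bounded equilibrium set. The statements concern the iterates themselves, not their averages. We are not aware of a published result of this kind for a splitting method for nonpotential GNEPs. Unlike [10], we retain partial strong monotonicity.

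The proof uses the variance of the iterates over a sliding window in place of the distance to a KKT point. Some ingredients are borrowed. The Gauss–Seidel error is estimated as in [2] and acts as a relative error in the sense of Solodov and Svaiter [9]. Summing monotonicity inequalities over pairs of times goes back to Zames and Falb [12]. We also use Widman's hole-filling argument [11].

Section 2 collects some inequalities, and Section 3 states the assumptions. Section 4 contains the algorithm, the main theorem and two counterexamples. Section 5 treats rates, Section 6 gives an application, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic Definitions

For a sequence $\{z^k\}$ in a Hilbert space, let $\Delta z^k:=z^k-z^{k-1}$. Given a *window length* $m\in\mathbb N$, put

$$
I_n:=\{n-m+1,\dots,n\},\qquad \bar z_n:=\frac1m\sum_{k\in I_n}z^k,\qquad \operatorname{Var}_n(z):=\frac1m\sum_{k\in I_n}\|z^k-\bar z_n\|^2 .
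$$

Expanding the products shows that

$$
\frac1{2m^2}\sum_{j,k\in I_n}\langle v^k-v^j,z^k-z^j\rangle=\frac1m\sum_{k\in I_n}\langle v^k,z^k-\bar z_n\rangle , \tag{2}
$$

and both sides equal $\operatorname{Var}_n(z)$ if $v=z$. For numbers $a_k\ge0$, counting windows gives

$$
\sum_{n=l+m}^{l'}\bar a_n\le\sum_{k=l+1}^{l'}a_k\le\sum_{n=l+1}^{l'+m}\bar a_n . \tag{3}
$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on iteration indices or window lengths.

### 2.2 Basic Inequalities

**Lemma 2.1.** *Let $n\ge m$, $U:=\frac1m\sum_{k\in I_n}\|\Delta z^k\|^2$ and $V:=\operatorname{Var}_n(z)$.*

*(a) We have $\|z^j-z^k\|^2\le m^2U$ for $n-m\le j,k\le n$. In particular, $V\le m^2U$.*

*(b) If $\delta\in(0,1]$ and $m\ge16/\delta$, then $\operatorname{Var}_n(\Delta z)\ge(1-\frac\delta2)U-\frac{68}{\delta m^2}V$.*

*Proof.* Part (a) follows from the Cauchy–Schwarz inequality. For (b), put $a_k:=\|z^k-\bar z_n\|$. Then $|a_k^2-a_{k-1}^2|\le2a_k\|\Delta z^k\|+\|\Delta z^k\|^2$, and $a_i^2\le V$ for some $i\in I_n$. Hence $a_n^2$ and $a_{n-m}^2$ are at most $V+2m\sqrt{UV}+mU$. Therefore

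$$
U-\operatorname{Var}_n(\Delta z)=\frac{\|z^n-z^{n-m}\|^2}{m^2}\le\frac{4V}{m^2}+\frac{8\sqrt{UV}}m+\frac{4U}m\le\frac\delta2U+\frac{68}{\delta m^2}V .\qquad\square
$$

## 3 Generalized Nash Equilibrium Problems

### 3.1 Equilibria and KKT Points

Let $F:=(\nabla_{x_1}\theta_1,\dots,\nabla_{x_N}\theta_N)$ and $M:=\partial\varphi+F$. Since $\varphi$ is finite, it is continuous, and $M$ has nonempty values [1]. We denote normal cones by $N_{\mathcal C}$.

A point $x^*\in\mathcal F$ is a *variational equilibrium* if $0\in M(x^*)+N_{\mathcal F}(x^*)$. Such points solve (1), see [2, Sec. 3.1], and we denote their set by $\mathcal X^*$. A pair $(x^*,\mu^*)\in\mathcal F\times\mathcal K$ is a *KKT point* if $0\in M(x^*)+A^*\mu^*+N_{\mathcal X}(x^*)$. In this case $x^*\in\mathcal X^*$.

We need the following form of Minty's lemma.

**Lemma 3.1.** *Let $M$ be monotone, $\mathcal C\subset\mathcal H$ closed and convex, $x\in\mathcal C$ and $a\in\mathcal H$. Then $0\in M(x)+a+N_{\mathcal C}(x)$ if and only if $\langle u+a,x-y\rangle\le0$ for all $y\in\mathcal C$ and $u\in M(y)$.*

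*Proof.* Necessity follows from monotonicity. Conversely, let $y\in\mathcal C$, $y_\tau:=x+\tau(y-x)$ with $0<\tau<1$, and $\xi\in\partial\varphi(y_\tau)$. Then

$$
\varphi(y)-\varphi(y_\tau)\ge(1-\tau)\langle\xi,y-x\rangle\ge-(1-\tau)\langle F(y_\tau)+a,y-x\rangle .
$$

Letting $\tau\to0$ shows that $x$ minimizes $\varphi+\langle F(x)+a,\cdot\rangle$ on $\mathcal C$. Now apply the sum rule. $\square$

### 3.2 Assumptions

The first assumption is taken from [2, Assumption 3.8].

**Assumption 3.2.**

**(S)** There is $\rho>0$ such that $\langle p-u,x-y\rangle\ge\rho\|x_{-N}-y_{-N}\|^2$ for all $x,y\in\mathcal H$, $p\in M(x)$ and $u\in M(y)$.

**(L)** There are $L_\nu\ge0$ such that $\|F_\nu(x)-F_\nu(y)\|\le L_\nu\|x-y\|$ whenever $x$ and $y$ agree in their first $\nu$ blocks.

By (S), all variational equilibria have the same component $x^*_{-N}$. The second assumption takes the place of a KKT point.

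**Assumption 3.3.** Condition (B) and at least one of (C1)–(C3) hold.

**(B)** The derivatives of $\theta_1,\dots,\theta_N$ are bounded on bounded sets.

**(C1)** $\mathcal X_N$ is bounded.

**(C2)** $\mathcal H_N$ is finite-dimensional, and $\mathcal X^*$ is nonempty and bounded.

**(C3)** $M+A^*A$ is strongly monotone.

Condition (B) is automatic in finite dimensions and for quadratic costs. Given (S), condition (C3) holds if $A_N$ is bounded below, and in particular if $x_N$ is a slack variable. We use (C2) through the next estimate.

**Lemma 3.4.** *Under (S) and (C2), there are finitely many $y^i\in\mathcal F$ and $u^i\in M(y^i)$ such that*

$$
c\|x\|\le\max_i\langle u^i,x-y^i\rangle+C\big(1+\|x_{-N}\|+\|Ax-b\|\big)\qquad\forall x\in\mathcal X .
$$

*Proof.* Let $\mathcal D$ be the compact set of unit recession directions $e$ of $\mathcal X$ with $e_{-N}=0$ and $Ae=0$. For each $e\in\mathcal D$ there are $y\in\mathcal F$ and $u\in M(y)$ with $\langle u,e\rangle>0$. Otherwise Lemma 3.1 would give $\mathcal X^*+\mathbb R_+e\subset\mathcal X^*$. By compactness, some nonempty finite family of such pairs satisfies $\max_i\langle u^i,e\rangle>0$ on $\mathcal D$. (If $\mathcal D$ is empty, take any pair.)

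Suppose that, for every $j\in\mathbb N$, the estimate with $C=1/c=j$ fails at some $z^j\in\mathcal X$. Then $\|z^j\|\to\infty$ and $\|z^j_{-N}\|+\|Az^j-b\|=o(\|z^j\|)$. A subsequence of $z^j/\|z^j\|$ therefore converges to some $e\in\mathcal D$ with $\max_i\langle u^i,e\rangle\le0$, a contradiction. $\square$

## 4 ADMM Method without a Constraint Qualification

### 4.1 Statement of Algorithm

**Algorithm 4.1** ([2, Alg. 4.1]).

(S.0) Take $(x^0,\mu^0)\in\mathcal X\times\mathcal K$ and $\beta,\gamma_1,\dots,\gamma_N>0$. Put $k:=1$.

(S.1) For $\nu=1,\dots,N$, let $x^k_\nu$ be the minimizer over $x_\nu\in\mathcal X_\nu$ of

$$
\varphi_\nu(x_\nu)+\theta_\nu(z)+\langle\mu^{k-1},A_\nu x_\nu\rangle+\frac\beta2\|Az-b\|^2+\frac{\gamma_\nu}2\|x_\nu-x_\nu^{k-1}\|^2,
$$

where $z=(x_1^k,\dots,x_{\nu-1}^k,x_\nu,x_{\nu+1}^{k-1},\dots,x_N^{k-1})$.

(S.2) Put $\mu^k:=\mu^{k-1}+\beta(Ax^k-b)$, increase $k$ by one, and return to (S.1).

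We require

$$
\gamma_i>\frac1{2\rho}\sum_{\nu<i}\ell_\nu^2\quad(i=1,\dots,N),\qquad \ell_\nu:=L_\nu+\beta\Big(\sum_{i>\nu}\|A_\nu^*A_i\|^2\Big)^{1/2}. \tag{4}
$$

Since $\ell_\nu^2\le2L_\nu^2+2N\beta^2\max_{i>\nu}\|A_\nu^*A_i\|^2$, all parameters admitted by [2, (17)] satisfy (4).

### 4.2 Convergence

Assumption 3.2 and (4) are in force from now on. Let $\Gamma x:=(\gamma_\nu x_\nu)_\nu$. For $w=(x,\mu)$, put $\|w\|_Q^2:=\langle\Gamma x,x\rangle+\|\mu\|^2/\beta$. We abbreviate

$$
r^k:=Ax^k-b,\qquad s_k:=\langle\Gamma\Delta x^k,\Delta x^k\rangle,\qquad d_k:=\|\Delta w^k\|_Q^2=s_k+\beta\|r^k\|^2,
$$

$$
D(l,l'):=\sum_{l<k\le l'}d_k,\qquad D_t:=D(t,2t).
$$

As in [2, Lem. 4.4], the optimality conditions of (S.1) provide, for $k\ge1$, elements $p^k\in M(x^k)$ with

$$
\langle p^k+A^*\mu^k+\Gamma\Delta x^k+E^k,\ z-x^k\rangle\ge0\qquad\forall z\in\mathcal X, \tag{5}
$$

where

$$
E_\nu^k:=F_\nu(x_1^k,\dots,x_\nu^k,x_{\nu+1}^{k-1},\dots,x_N^{k-1})-F_\nu(x^k)-\beta\sum_{i>\nu}A_\nu^*A_i\Delta x_i^k .
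$$

We have $E_N^k=0$ and $\|E_\nu^k\|^2\le\ell_\nu^2\sum_{i>\nu}\|\Delta x_i^k\|^2$. By (4), there is $\sigma\in(0,1)$ with $\|E^k\|^2\le2\rho\sigma^2s_k$ for all $k$. Thus

$$
2|\langle E^k,z\rangle|\le\sigma\big(s_k+2\rho\|z_{-N}\|^2\big)\qquad\forall z\in\mathcal H. \tag{6}
$$

Put $\delta:=1-\sigma$. The first lemma is the basic estimate of [2], written for an arbitrary reference point.

**Lemma 4.2.** *Let $\hat w=(y,\lambda)\in\mathcal X\times\mathcal K$, $u\in M(y)$ and $g_k:=\langle p^k-u,x^k-y\rangle$. Then*

$$
\|w^k-\hat w\|_Q^2+\delta(d_k+2g_k)+2\langle u,x^k-y\rangle+2\langle\lambda,r^k\rangle\le\|w^{k-1}-\hat w\|_Q^2+2\langle\mu^k,Ay-b\rangle. \tag{7}
$$

*Proof.* Since $\Delta\mu^k=\beta r^k$, inequality (5) with $z=y$ reads

$$
\langle\Delta w^k,w^k-\hat w\rangle_Q+\langle p^k,x^k-y\rangle+\langle\lambda,r^k\rangle\le\langle\mu^k,Ay-b\rangle-\langle E^k,x^k-y\rangle .
$$

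Multiply by two and polarize the first term. By (6) and (S), the error term is then at most $\sigma(d_k+2g_k)$. $\square$

Next we compare the iterates with each other. Let $V_n$ denote $\operatorname{Var}_n(w)$ in the $Q$-norm, and put

$$
G_n:=\frac1{2m^2}\sum_{j,k\in I_n}\langle p^k-p^j,x^k-x^j\rangle\ge\rho\operatorname{Var}_n(x_{-N}).
$$

**Lemma 4.3.** *For $1\le i\le m\le n\le n'$,*

$$
\|w^{n'}-w^{n'-i}\|_Q^2+\sum_{k=n+1}^{n'}\Big(\beta\|r^k-r^{k-i}\|^2+2\delta\rho\|x_{-N}^k-x_{-N}^{k-i}\|^2\Big)\le5m^2\bar d_n+4\sum_{k=n+1}^{n'}s_k . \tag{8}
$$

*Moreover, there is $c_0>0$ such that, for all $n\ge m\ge16/\delta$,*

$$
V_n-V_{n-1}+\frac\delta2\bar d_n\le\frac{c_0}{m^2}V_n, \tag{9}
$$

$$
V_n-V_{n-1}+\frac\delta2\bar s_n+2\delta G_n+\beta\operatorname{Var}_n(r)\le\frac{c_0}{m^2}\operatorname{Var}_n(x). \tag{10}
$$

*Proof.* Let $j,k\ge1$. Add (5) at index $k$ with $z=x^j$ to (5) at index $j$ with $z=x^k$, and polarize. This gives

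$$
\|w^k-w^j\|_Q^2-\|w^{k-1}-w^{j-1}\|_Q^2+\|\Delta w^k-\Delta w^j\|_Q^2+2\langle p^k-p^j+E^k-E^j,x^k-x^j\rangle\le0. \tag{11}
$$

The third term is at least $\beta\|r^k-r^j\|^2$. Applying (6) with $z=(x^k-x^j)/2$ yields

$$
2|\langle E^k-E^j,x^k-x^j\rangle|\le2s_k+2s_j+2\sigma\rho\|x^k_{-N}-x^j_{-N}\|^2 .
$$

Take $j=k-i$, use (S), and sum over $n<k\le n'$. Since $\|w^n-w^{n-i}\|_Q^2\le m^2\bar d_n$ and $\sum_{k\in I_n}s_k\le m^2\bar d_n$, we obtain (8).

Now sum (11) over $j,k\in I_n$ and divide by $2m^2$. By (2) and (6),

$$
V_n-V_{n-1}+\operatorname{Var}_n(\Delta w)+2\delta G_n\le\sigma\bar s_n ,
$$

where the variance is taken in the $Q$-norm. Lemma 2.1(b) for $\{w^k\}$ gives (9). Furthermore, $\operatorname{Var}_n(\Delta w)$ is the sum of $\beta\operatorname{Var}_n(r)$ and the variance of $\Delta x$ in the norm induced by $\Gamma$. Lemma 2.1(b) for $\{x^k\}$ in this norm gives (10). $\square$

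These inequalities substitute for monotonicity of the residuals. They prevent a sum of the $d_k$ from concentrating on its last few terms.

**Lemma 4.4.** *There are $t_0\in\mathbb N$ and $\alpha>0$ such that the following hold for integer indices.*

*(a) $D(l+t,l+5t)\le C\,D(l,l+t)$ for $l\ge0$ and $t\ge t_0$.*

*(b) $D(k-t,k)\le C(t/k)^\alpha D(k/2,k)$ for $t_0\le t\le k/2$.*

*(c) $\|w^k-w^{k-i}\|_Q^2\le14\,D(k-m^2,k)$ for $m\ge2$, $k\ge m^2$ and $0\le i\le m$.*

*Proof.* If $m\le t/2$, then (3) shows that

$$
\bar d_{n_0}\le\frac2tD(l,l+t)\qquad\text{for some }n_0\in[l+m,l+t]. \tag{12}
$$

(a) Let $m:=\lceil\sqrt t\rceil$. For large $t$ we have $16/\delta\le m\le t/2$ and $2c_0\le t\le m^2\le2t$. By (12) and Lemma 2.1(a), $V_{n_0}\le4D(l,l+t)$. By (9), $V_n\le e^{2c_0/t}V_{n-1}$. Hence $V_n\le C\,D(l,l+t)$ for $n_0\le n\le l+6t$. Sum (9) over $n_0<n\le l+6t$ and use (3).

(b) Part (a) gives $D(k-t,k)\le C\,D(k-2t,k-t)$. Adding $C\,D(k-t,k)$ to both sides yields

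$$
D(k-t,k)\le2^{-\alpha}D(k-2t,k),\qquad 2^{-\alpha}:=\frac C{1+C}.
$$

Apply this $i$ times, where $i$ is maximal with $2^it\le k/2$.

(c) Combine (12), for $t=m^2$ and $l=k-m^2$, with (8). $\square$

Assumption 3.3 first gives boundedness in the mean.

**Lemma 4.5.** *Under Assumption 3.3,*

$$
\|w^k\|_Q^2+c\|x^k\|\le\|w^{k-1}\|_Q^2+C\qquad(k\ge1). \tag{13}
$$

*Furthermore, $\sum_{j=1}^k\|x^j\|=O(k)$ and $\|w^k\|_Q^2=o(k)$.*

*Proof.* There is a finite family of pairs $y\in\mathcal F$, $u\in M(y)$ such that, for every $k$, one of them satisfies

$$
c\|x^k\|\le\langle u,x^k-y\rangle+C\big(1+\sqrt{g_k}+\sqrt{d_k}\big).
$$

Under (C2), this follows from Lemma 3.4 and (S). Under (C1) or (C3), any single pair works, because $\|x^k-y\|\le C(1+\sqrt{g_k}+\sqrt{d_k})$. For the chosen pair, (7) with $\lambda=0$ gives

$$
\|w^k\|_Q^2-\|w^{k-1}\|_Q^2+\delta(d_k+2g_k)+2\langle u,x^k-y\rangle\le2\langle\Gamma\Delta x^k,y\rangle\le C\sqrt{d_k}.
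$$

Young's inequality now yields (13). Summing (13), we get $\|w^k\|_Q^2+\sum_{j=1}^k\|x^j\|=O(k)$.

Thus the means $\tilde x^k:=\frac1k\sum_{j=1}^kx^j\in\mathcal X$ are bounded, and $A\tilde x^k-b=(\mu^k-\mu^0)/(\beta k)\to0$. Every subsequence has a further subsequence along which $\tilde x^k\rightharpoonup y\in\mathcal F$. Sum (7) for $\hat w=(y,0)$ and any $u\in M(y)$. Along that subsequence,

$$
\frac1k\|w^k-\hat w\|_Q^2\le\frac1k\|w^0-\hat w\|_Q^2-2\langle u,\tilde x^k-y\rangle\to0 .\qquad\square
$$

The next lemma is the central estimate. It uses the structure of a game: the one block that lacks strong monotonicity is a subdifferential with respect to its own variable.

**Lemma 4.6.** *Under Assumption 3.3, $\sup_{t\ge1}D_t<\infty$.*

*Proof.* Fix $y\in\mathcal F$. Let $\eta\in(0,1)$ be so small that $R:=\eta^{-4}\ge\|y\|$. In this proof, $C$ is independent of $\eta$, whereas $C_\eta$ may depend on it. For an integer $t\ge t_0$, put

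$$
m:=\lceil\eta\sqrt t\rceil,\qquad S:=1+D_t,\qquad Y:=\eta^2S+\eta^{-10},\qquad J:=\{2t+1,\dots,4t\}.
$$

We take $t$ so large that $\max\{16/\delta,\eta^{-2}\}\le m\le t/2$ and $m^2\le2\eta^2t$.

*Part 1: Primal increments.* By (12), there is $n_0\in[t+m,2t]$ with $m^2\bar d_{n_0}\le4\eta^2S$. Lemma 4.4(a) gives $D(t,5t)\le CS$. Hence (8) and Lemma 2.1(a) imply

$$
\|w^k-w^j\|_Q^2\le CS\qquad\text{for }j,k\in[n_0-m,5t],\ |k-j|\le m. \tag{14}
$$

By Lemma 4.5, at most $C\eta^4t$ indices $1\le k\le5t$ satisfy $\|x^k\|>R$. Write $\operatorname{Var}_n(x)$ as the double sum in (2). We bound each pair containing such an index by (14), and every other pair by $4R^2$. This gives

$$
\sum_{n=n_0+1}^{5t}\operatorname{Var}_n(x)\le Ct\,(R^2+\eta^4S).
$$

Sum (10) over the same range. Using $V_{n_0}\le4\eta^2S$, $t/m^2\le\eta^{-2}$ and (3), we find $\sum_{k=n_0+1}^{4t}s_k\le CY$. Insert this into (8). Since $\|r^k-\bar r_k\|^2\le\frac1m\sum_{i=0}^{m-1}\|r^k-r^{k-i}\|^2$, we conclude that

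$$
\sum_{k\in J}\Big(s_k+\|r^k-\bar r_k\|^2+\|x^k_{-N}-x^{k-m}_{-N}\|^2\Big)\le CY. \tag{15}
$$

It remains to estimate $\sum_{k\in J}\|\bar r_k\|^2$.

*Part 2: Good indices.* We have $\beta m\bar r_k=\mu^k-\mu^{k-m}$. By (14), there is a constant $C_1$, independent of $t$ and $\eta$, with

$$
\|\bar r_k\|\le a:=C_1\sqrt S/m\qquad(k\in J).
$$

Call $k\in J$ *good* if $\|x^k\|\le R$ and $\|r^k\|\le2a$, and *bad* otherwise. If $\|r^k\|>2a$, then $\|r^k-\bar r_k\|>a$. By (15), the number $n_b$ of bad indices is therefore at most $C\eta^4t+CY/a^2$. Since $m\ge\eta^{-2}$, it follows that

$$
a^2(n_b+m)\le CY. \tag{16}
$$

*Part 3: An approximate Lagrangian.* Put $\Phi:=\varphi+\theta_N$ and $\Lambda_k:=\Phi(x^k)+\langle\mu^k,r^k\rangle$. Let $j$ be good, and let $z\in\mathcal X$ with $\|z\|\le R$. Convexity of $\varphi$ and of $\theta_N(\cdot,x^j_{-N})$, together with (B), gives

$$
\begin{aligned}
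\langle p^j,z-x^j\rangle&\le\varphi(z)-\varphi(x^j)+\theta_N(z_N,x^j_{-N})-\theta_N(x^j)+C_\eta\|z_{-N}-x^j_{-N}\|\\
&\le\Phi(z)-\Phi(x^j)+C_\eta\|z_{-N}-x^j_{-N}\|.
\end{aligned}
$$

Hence (5) implies

$$
\Lambda_j\le\Phi(z)+\langle\mu^j,Az-b\rangle+C_\eta\big(\|z_{-N}-x^j_{-N}\|+\sqrt{s_j}\big). \tag{17}
$$

Choosing $z=y$ shows that $\Lambda_j\le C_\eta\sqrt S$. On the other hand, $\Phi$ is bounded below on bounded sets, and $\|\mu^j\|\|r^j\|\le C\sqrt t\,a\le C_\eta\sqrt S$ by Lemma 4.5. Thus

$$
|\Lambda_j|\le C_\eta\sqrt S\qquad\text{for all good }j. \tag{18}
$$

*Part 4: Summation.* Let $j<k$ be consecutive good indices within one residue class modulo $m$, and let $l$ run through $j+m,j+2m,\dots,k$. Then (17) with $z=x^k$ yields

$$
\beta m\sum_l\langle\bar r_l,r^k\rangle=\langle\mu^k-\mu^j,r^k\rangle\le\Lambda_k-\Lambda_j+C_\eta\Big(\sqrt{s_j}+\sum_l\|x^l_{-N}-x^{l-m}_{-N}\|\Big).
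$$

In the sum on the left, the term $l=k$ is at least $\frac12\|\bar r_k\|^2-\frac12\|r^k-\bar r_k\|^2$. Every other $l$ is bad, and its term is at least $-2a^2$.

We add these inequalities over all such pairs $(j,k)$ and divide by $\beta m$. Each index of $J$ occurs at most once as $l$ and at most once as $j$. All but at most $n_b+m$ indices occur as $k$. The values $\Lambda$ telescope in each of the $m$ classes. Hence (15), (16), (18) and the Cauchy–Schwarz inequality give

$$
\sum_{k\in J}\|\bar r_k\|^2\le CY+5a^2(n_b+m)+C_\eta\sqrt S+\frac{C_\eta}m\sqrt{tY}\le CY+C_\eta\sqrt S .
$$

Together with (15), this proves $D_{2t}\le C\eta^2S+C_\eta\sqrt S$.

Now fix $\eta$ with $C\eta^2\le\frac14$. Then $D_{2t}\le\frac12D_t+C_\eta$ for all large $t$, so $\{D_{2^i}\}$ is bounded. Every interval $(t,2t]$ is covered by two dyadic intervals, and the claim follows. $\square$

We can now state the main result.

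**Theorem 4.7.** *Let Assumption 3.2 and (4) hold, and let $w^k=(x^k,\mu^k)$ be generated by Algorithm 4.1 from any starting point.*

*(a) If a KKT point exists, then $w^k$ converges weakly to a KKT point, and $x^k_{-N}\to x^*_{-N}$ strongly.*

*(b) Let Assumption 3.3 hold, whether or not a KKT point exists. Then $\mathcal X^*\neq\emptyset$, the sequence $\{x^k\}$ is bounded, all its weak accumulation points belong to $\mathcal X^*$, and $x^k_{-N}\to x^*_{-N}$ strongly. For some $\alpha>0$,*

$$
\|x^k-x^{k-1}\|^2+\|Ax^k-b\|^2=O(k^{-\alpha}),\qquad\|\mu^k\|=o(\sqrt k).
$$

*Under (C2), $\operatorname{dist}(x^k,\mathcal X^*)\to0$. Under (C3), the whole sequence $\{x^k\}$ converges strongly to the unique variational equilibrium.*

*(c) If Assumption 3.3 holds and no KKT point exists, then $\|\mu^k\|\to\infty$.*

Part (a) is [2, Thm. 4.6] under the milder condition (4), with essentially the same proof. The contribution is part (b). By (c), it covers games for which $\{w^k\}$ has no bounded subsequence. Condition (C1) enters only through the boundedness of $\{x_N^k\}$. Given (B), this boundedness is therefore necessary and sufficient for the general conclusions of (b).

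*Proof of Theorem 4.7.* We first show that, if $d_k\to0$, every weak accumulation point $(\hat x,\hat\mu)$ of $\{w^k\}$ is a KKT point. Clearly $\hat x\in\mathcal F$. For $z\in\mathcal X$ and $u\in M(z)$, monotonicity and (5) give

$$
\langle u,x^k-z\rangle+\langle\mu^k,r^k-(Az-b)\rangle\le C\sqrt{d_k}\,\|x^k-z\| .
$$

In the limit, $\langle u+A^*\hat\mu,\hat x-z\rangle\le0$, and Lemma 3.1 applies.

(a) Let $\hat w=(y,\lambda)$ be a KKT point. For a suitable $u\in M(y)$, we have $\langle u,x^k-y\rangle+\langle\lambda,r^k\rangle\ge0$ for all $k$. By (7), $\|w^k-\hat w\|_Q$ is nonincreasing and $\sum_k(d_k+g_k)<\infty$. Thus $x^k_{-N}\to x^*_{-N}$. The sequence $\{w^k\}$ is Fejér monotone with respect to the KKT set, which contains its weak accumulation points. It therefore converges weakly to a point of this set [1, Thm. 5.5].

(b) Lemmas 4.4(b) and 4.6 give $D(k-t,k)\le C(t/k)^\alpha$ for $t_0\le t\le k/2$. In particular, $d_k=O(k^{-\alpha})$. The bound on $\mu^k$ is contained in Lemma 4.5.

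Fix $\eta\in(0,\frac12]$ and let $m:=\lceil\eta\sqrt k\rceil$. For large $k$, Lemma 4.4(c) yields

$$
\max_{0\le i\le m}\|w^k-w^{k-i}\|_Q\le C\eta^\alpha, \tag{19}
$$

with $C$ independent of $\eta$. Since $\|w^k\|_Q=o(\sqrt k)$, every fixed $\hat w$ satisfies

$$
\frac1m\Big(\|w^{k-m}-\hat w\|_Q^2-\|w^k-\hat w\|_Q^2\Big)\to0 . \tag{20}
$$

Averaging (13) over $I_k$ and using (20) shows that $\frac1m\sum_{j\in I_k}\|x^j\|$ is bounded. By (19), $\{x^k\}$ is bounded.

Write $|z|:=\|z\|$ if (C3) holds, and $|z|:=\|z_{-N}\|$ otherwise. Let $y\in\mathcal F$ and $u\in M(y)$. There is $c>0$ with $\delta(d_j+2g_j)\ge2c|x^j-y|^2$ for all $j$. Put

$$
\Psi(x):=\langle u,x-y\rangle+c|x-y|^2 .
$$

Averaging (7) with $\lambda=0$ over $I_k$ and using (20) gives $\limsup_k\frac1m\sum_{j\in I_k}\Psi(x^j)\le0$. The function $\Psi$ is Lipschitz on bounded sets, so (19) implies $\limsup_k\Psi(x^k)\le C\eta^\alpha$. Letting $\eta\to0$, we obtain

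$$
\limsup_{k\to\infty}\big(\langle u,x^k-y\rangle+c|x^k-y|^2\big)\le0\qquad\forall y\in\mathcal F,\ u\in M(y). \tag{21}
$$

Every subsequence of $\{x^k\}$ has a further subsequence with a weak limit $\hat x$, and $\hat x\in\mathcal F$ because $r^k\to0$. By (21) and Lemma 3.1, $\hat x\in\mathcal X^*$. Taking $y=\hat x$ in (21) shows that $|x^k-\hat x|\to0$ along this subsequence. Since $\hat x_{-N}=x^*_{-N}$, we conclude that $x^k_{-N}\to x^*_{-N}$.

Under (C2) or (C3), the subsequence converges strongly in all blocks, so $\operatorname{dist}(x^k,\mathcal X^*)\to0$. Under (C3), $M$ is strongly monotone on $\mathcal F$, so $\mathcal X^*$ is a singleton.

(c) By (b), a bounded subsequence of $\{\mu^k\}$ would produce a weak accumulation point of $\{w^k\}$, and hence a KKT point. $\square$

### 4.3 Necessity of the Restrictions

Both examples below have $N=2$, $\mathcal X_1=\mathbb R$, $x_2=v\in\mathbb R^3$, $\varphi=0$ and $b=0$. They satisfy (S), (L) and (B). The conclusions hold for all starting points and all parameters obeying (4).

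The first example shows that (C1)–(C3) cannot be replaced by $\mathcal X^*\ne\emptyset$. It uses the familiar duality gap of a second-order cone program.

**Example 4.8.** Let $\theta_1=\frac12(x_1-1)^2$, $\theta_2=0$, and

$$
\mathcal X_2=\{v\mid v_1^2\le v_2v_3,\ v_2,v_3\ge0\},\qquad Ax=(x_1-v_1,\ v_2).
$$

Then $\mathcal X^*=\mathcal F=\{(0;0,0,v_3)\mid v_3\ge0\}$, but $x_1^k\not\to0$.

Indeed, suppose that $x_1^k\to0$. Then (7) with $\hat w=0$ gives $\|w^k\|_Q^2\le\|w^0\|_Q^2+2\sum_{j=1}^kx_1^j=o(k)$. For $\tau>0$ and $t\in\mathbb N$, take

$$
y=\big(1;\,1,\ \tau/\sqrt t,\ \sqrt t/\tau\big)\in\mathcal X,\qquad u=0\in M(y),\qquad\lambda=0.
$$

Summing (7) yields

$$
\frac{2\delta}t\sum_{k=1}^t(x_1^k-1)^2\le\frac1t\|w^0-(y,0)\|_Q^2+\frac{2\tau}{t^{3/2}}\sum_{k=1}^t\|\mu^k\| .
$$

Letting $t\to\infty$ gives $2\delta\le\gamma_2/\tau^2$, which is false for large $\tau$.

The second example shows that $\{x_N^k\}$ may fail to converge even if both (C1) and (C2) hold.

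**Example 4.9.** Let $\theta_1=\frac12x_1^2$, $\theta_2=-v_2$ and $Ax=v_1$. Let $\mathcal X_2$ be the closed convex hull of the points $z_j=(4^{-j},2^{-j},(-1)^j)$, $j\ge1$. Since $v_1\ge v_2^2$ on $\mathcal X_2$, the feasible points have $v_1=v_2=0$. A multiplier would satisfy $\mu4^{-j}\ge2^{-j}$ for all $j$, so none exists.

By Theorem 4.7, $\mu^k$ increases to $\infty$ with increments tending to zero. Hence

$$
J_j:=\{k\ge1\mid\tfrac25\le2^{-j}\mu^k\le\tfrac35\}
$$

is an interval of integers with $2^{-j}|J_j|\to\infty$.

Let $k\in J_j$, $h^k:=(\mu^k,-1,0)$ and $\tau:=2^{-j}\mu^k$. For $i\ne j$ and $\zeta:=2^{j-i}$,

$$
\langle h^k,z_i-z_j\rangle=2^{-j}(\zeta-1)\big(\tau(\zeta+1)-1\big)\ge2^{-j}/20 .
$$

Passing to the closed convex hull and then using (5), we obtain

$$
\frac{2^{-j}}{40}\big(1-(-1)^jv_3^k\big)\le\langle h^k,v^k-z_j\rangle\le\frac{\gamma_2}2\big(\|v^{k-1}-z_j\|^2-\|v^k-z_j\|^2\big).
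$$

Summation over $J_j$ gives $\min_{k\in J_j}|v_3^k-(-1)^j|\to0$. Thus $v_3^k$ accumulates at both $1$ and $-1$.

## 5 Rate of Convergence

Let (B) and (C3) hold, and suppose that $M$ is single-valued and Lipschitz continuous near the equilibrium $x^*$. With $p^*:=M(x^*)$, define

$$
\varepsilon(\lambda):=\sup_{x\in\mathcal X}\big\{\langle p^*+A^*\lambda,x^*-x\rangle-\|x-x^*\|^2\big\},\qquad
\omega_t:=\inf_{\lambda\in\mathcal K}\Big\{\varepsilon(\lambda)+\frac{1+\|\lambda\|^2}t\Big\}.
$$

The number $\varepsilon(\lambda)$ is finite and nonnegative, and it vanishes exactly when $(x^*,\lambda)$ is a KKT point. Thus $\omega_t$ measures how nearly a multiplier exists. It is modeled on approximate source conditions [5]; see [3] for related rates for the augmented Lagrangian method. Note that $\omega_t/2\le\omega_{2t}\le\omega_t$.

**Theorem 5.1.** *Suppose that Assumption 3.2, (4), (B) and (C3) hold, and that $M$ is single-valued and Lipschitz continuous near $x^*$. Then $\omega_k\to0$ and*

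$$
\|x^k-x^*\|^2+k\,d_k=O(\omega_k). \tag{22}
$$

*Conversely, if the left-hand side is $O(k^{-\tau})$ for some $\tau\in(0,1)$, then $\omega_k=O(k^{-\tau})$.*

In this setting, therefore, $\|Ax^k-b\|=o(k^{-1/2})$. If a multiplier exists, then $\|x^k-x^*\|=O(k^{-1/2})$ and $\|Ax^k-b\|=O(1/k)$.

*Proof.* *Part 1: Monotonicity of the variance.* By (C3), $G_n+\operatorname{Var}_n(r)\ge c\operatorname{Var}_n(x)$. For a sufficiently large fixed $m$, inequality (10) therefore gives $V_n+\frac\delta2\bar s_n\le V_{n-1}$. Moreover, $d_n\le2mV_n$ and $s_n\le m\bar s_n$. Using (12) and Lemma 2.1(a), we get

$$
\sup_{k\ge2t}d_k+\sum_{k>2t}s_k\le CD_t/t\qquad(t\ge2m). \tag{23}
$$

Put $e_k:=\|x^k-x^*\|$ and, within this proof,

$$
\Lambda_k:=\langle p^*+A^*\mu^k,x^k-x^*\rangle,\qquad q^k:=p^k-p^*+\Gamma\Delta x^k+E^k .
$$

Since $x^k\to x^*$, we have $\|q^k\|^2\le C(e_k^2+d_k)$ for large $k$. Testing (5) with $x^*$, $x^{k+1}$ and $x^{k-1}$ gives

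$$
\Lambda_k\le\|q^k\|e_k,\qquad \beta\|r^{k+1}\|^2\le\Lambda_{k+1}-\Lambda_k+\|q^k\|\|\Delta x^{k+1}\|, \tag{24}
$$

$$
\Lambda_k-\Lambda_{k-1}\le\beta\|r^k\|\|r^{k-1}\|+\|q^k\|\|\Delta x^k\|. \tag{25}
$$

Testing it with an arbitrary point of $\mathcal X$ gives

$$
\varepsilon(\mu^k)\le-\Lambda_k+\|q^k\|e_k+\tfrac14\|q^k\|^2 . \tag{26}
$$

*Part 2: The rate.* For large $t$, choose $\lambda$ with $\varepsilon(\lambda)+(1+\|\lambda\|^2)/t\le2\omega_t$, and let $\hat w=(x^*,\lambda)$. For $\zeta\in(0,1]$, insert $x^*+\zeta(x^k-x^*)$ into the definition of $\varepsilon(\lambda)$. This gives

$$
\langle p^*+A^*\lambda,x^k-x^*\rangle\ge-2\omega_t/\zeta-\zeta e_k^2 . \tag{27}
$$

For a small fixed $\zeta$, (7) and (C3) imply

$$
\|w^k-\hat w\|_Q^2+c(d_k+e_k^2)\le\|w^{k-1}-\hat w\|_Q^2+C\omega_t . \tag{28}
$$

Consequently,

$$
\max_{k\le4t}\|w^k-\hat w\|_Q^2+\sum_{k=1}^{4t}(d_k+e_k^2)\le Ct\omega_t .
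$$

Let $Z:=\omega_t+\sqrt{\omega_tD_t}$. For $2t\le k\le4t$, (28) and (23) now yield

$$
d_k+e_k^2\le C\big(\omega_t+\sqrt{t\omega_td_k}\big)\le CZ,\qquad|\langle\mu^k-\lambda,r^k\rangle|\le CZ .
$$

Hence $|\Lambda_k|\le CZ$ for these $k$, by (24) and (27). Summing the second inequality in (24) over $2t\le k<4t$ and using (23), we find

$$
D_{2t}\le CZ+C\sqrt{t\omega_t}\sqrt{D_t/t}+CD_t/t\le CZ .
$$

Therefore $D_{2t}/\omega_{2t}\le C(1+\sqrt{D_t/\omega_t})$, so $D_t=O(\omega_t)$ along powers of two. For such $t$ and $2t\le k\le4t$, we obtain $e_k^2+kd_k\le C\omega_t\le C\omega_k$. This proves (22).

In particular, $\|r^k\|=O(k^{-1/2})$. Since $\|\mu^k\|=o(\sqrt k)$, we get $\Lambda_k\to0$. Then (26) shows that $\inf\varepsilon=0$, and so $\omega_k\to0$.

*Part 3: The converse.* Let $e_k^2+kd_k=O(k^{-\tau})$. By (23) and the Cauchy–Schwarz inequality, the right-hand sides of (25) sum to $O(t^{-\tau})$ over $2t<k\le4t$. Since $\Lambda_k\to0$, summation over dyadic intervals gives $-\Lambda_k\le Ck^{-\tau}$. Thus $\varepsilon(\mu^k)=O(k^{-\tau})$ by (26). Also,

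$$
\|\mu^k\|\le\|\mu^0\|+\beta\sum_{j=1}^k\|r^j\|=O(k^{(1-\tau)/2}).
$$

Choosing $\lambda=\mu^k$ in the definition of $\omega_k$ completes the proof. $\square$

## 6 Application to Games with State Constraints

Consider a game with $N-1$ players and the joint constraint $\sum_{\nu<N}A_\nu x_\nu-b\in\mathcal C$, where $\mathcal C\subset\mathcal K$ is closed and convex. Following [2], we add a slack player with zero cost, $\mathcal X_N=\mathcal C$ and $A_N=-I$.

**Corollary 6.1.** *Suppose that the original game is feasible, satisfies (L) and (B), and has a strongly monotone operator $M$. Apply Algorithm 4.1 to the slack formulation with parameters satisfying (4). Then the strategies converge strongly to the unique variational equilibrium.*

*Proof.* The slack formulation satisfies (S), (L) and (B). Since $A_N$ is bounded below, it also satisfies (C3). The last block of its operator vanishes, so its variational equilibria project onto those of the original game. Apply Theorem 4.7(b). $\square$

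The elliptic control game in [2, Sec. 6.1] is quadratic and strongly monotone. Its state constraint may therefore be posed in $\mathcal K=L^2(\Omega)$. Whenever the game is feasible, the controls converge strongly in $L^2$, and the constraint violation in $L^2$ is $o(k^{-1/2})$ by Theorem 5.1. Neither a Slater point nor a regularity result for multipliers is needed.

## 7 Final Remarks

Under Assumptions 3.2 and 3.3 and condition (4), the method of Börgens and Kanzow approximates variational equilibria even when its multiplier sequence diverges. Example 4.8 shows that some hypothesis beyond solvability is required. Example 4.9 shows that, in general, one can assert only optimality of the accumulation points for the last player.

We have not optimized the exponent $\alpha$. We do not know whether (B) can be omitted in infinite dimensions, or whether the finite dimension of $\mathcal H_N$ in (C2) is needed.
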